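# The integrality gap of Multiple Spanning Tree Protocol formulations with many balanced VLANs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the Multiple Spanning Tree Protocol, each virtual local area network (VLAN) routes its traffic on its own spanning tree. Fortz, Gouveia and Joyce-Moniz gave three formulations for minimizing the maximum link utilization, and observed that their linear programming gaps tend to shrink as VLANs are added. We determine the worst-case rate of this decrease, up to polylogarithmic factors. Consider a simple graph with $n$ nodes, $m$ links and capacities in $[1,\rho]$. Suppose that, under fractional routing, no VLAN alone requires more than $1/k$ of the utilization that all VLANs require together. For each formulation, the worst ratio between the optimum and the linear programming bound is then, up to such factors,

$$1+\min\Big\{\frac mk,\ \frac{\rho\sqrt{mn}}{k}+\sqrt{\frac{\rho m}{k}}\Big\}.$$

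With equal capacities, it falls like $1/k$ until $k=n$, and then only like $1/\sqrt k$ until $k=m$. It remains $\Omega(\log n)$ for every $k$. The main tool is a trade-off between the congestion and the average stretch of a spanning tree.

*Keywords:* Traffic Engineering, Multiple Spanning Tree Protocol, Integrality Gap, Spanning Tree Congestion, Low-Stretch Trees

## 1. Introduction

A switched Ethernet network avoids forwarding loops by sending its traffic along a spanning tree. The Multiple Spanning Tree Protocol (MSTP) lets different VLANs use different trees, so that links left idle by one VLAN can serve another. Choosing the trees so as to minimize the largest ratio of load to capacity is a traffic engineering problem known as the TE-MSTPP [1, 2].

Fortz, Gouveia and Joyce-Moniz [1] proved that this problem is $\mathcal{NP}$-hard, and compared three mixed-integer formulations, called RDF, MFF+ and RDMFF+. In their experiments the linear programming (LP) bounds were often weak. They also noted that the gap tends to grow with the size and density of the network, but to fall with the number of VLANs.

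In this paper, we ask how fast the gap must fall as the traffic is shared among more VLANs, and whether it eventually disappears. We answer both questions in the worst case, for instances in which each VLAN accounts for at most a $1/k$ share of the utilization, in the sense of Section 3. Table 1 shows the answer for equal capacities.

| Range of $k$ | Worst ratio of optimum to LP bound |
|---|---|
| $1\le k\le n$ | $\tilde\Theta(\sqrt{mn}/k)$ |
| $n\le k\le m$ | $\tilde\Theta(\sqrt{m/k})$ |
| $k\ge m$ | polylogarithmic, and $\Omega(\log n)$ |

*Table 1: The three regimes for $k$-balanced instances on simple graphs with equal capacities. The tilde hides factors polylogarithmic in $n$.*

The middle regime comes from a conflict between two goals. A tree that is efficient on average may have to put a very large load on one link. A tree that avoids such a load may have to make long detours, whose cost does not average out over the VLANs. We quantify this conflict, and obtain the upper bound by choosing the compromise according to $k$.

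Section 2 fixes the notation, and Section 3 states the main theorem. Section 4 reviews earlier work. The upper bound is proved in Section 5, and the lower bounds in Sections 6 and 7. Section 8 concludes.

## 2. Notation and definitions

Let $G=(V,E)$ be a simple connected graph with $n\ge2$ nodes, $m$ edges and capacities $C_e\in[1,\rho]$. For $W\subseteq V$, $\delta(W)$ is the set of edges with exactly one end in $W$. A vector applied to a set denotes the sum of its entries on that set. We write

$$M=C(E)\le\rho m,\qquad L=\lceil 1+\ln n\rceil .$$

Let $T$ be a spanning tree. For $e\in T$, let $\delta_T(e)$ be the cut of $G$ between the two components of $T-e$. For $e\notin T$, let $\delta_T(e)=\emptyset$. Define $\lambda_T(e)=C(\delta_T(e))$.

The *congestion* of $T$ is $\max_e\lambda_T(e)/C_e$. The congestion of a convex combination of spanning trees, with coefficients $\mu_T$, is $\max_e\sum_T\mu_T\lambda_T(e)/C_e$.

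Given edge lengths $\ell>0$, let $\operatorname{dist}_T(e)$ be the length of the path in $T$ between the ends of $e$. An edge $e'$ belongs to $\delta_T(e)$ exactly when its tree path uses $e$. Hence

$$\sum_{e\in E}\ell_e\lambda_T(e)=\sum_{e\in E}C_e\operatorname{dist}_T(e).\tag{1}$$

We put $\Lambda=\sum_eC_e\ell_e$. The quantity in (1), divided by $\Lambda$, is the *average stretch* of $T$.

## 3. Problem definition

An instance of the TE-MSTPP consists of $(G,C)$, a set $S$ of VLANs, and demands $d_s(u,v)\ge0$, not all zero. Each VLAN $s$ must route all of its demands on one spanning tree. Let $U^*$ be the least achievable maximum utilization. We omit the requirement $U^*\le1$ of [1], since scaling the demands enforces it and changes none of our ratios.

Let $B_{LP}(F)$ be the LP bound of a formulation $F\in\{\text{RDF},\text{MFF+},\text{RDMFF+}\}$. We compare it with two other bounds:

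- $B$, the optimum when every demand may be split over arbitrary paths;
- $B_{conv}$, the optimum when every VLAN may use a convex combination of spanning trees.

Each LP relaxation routes all demands fractionally, and each admits convex combinations of integer designs, taken VLAN by VLAN. Therefore

$$B\le B_{LP}(F)\le B_{conv}\le U^*.\tag{2}$$

Until Section 7, this is all we use about the formulations.

The number of VLANs alone cannot control the gap, because VLANs without traffic change nothing. Let $B_s$ be the value of $B$ when only VLAN $s$ is present. We call an instance *$k$-balanced* if

$$B_s\le B/k\qquad\text{for all }s\in S.$$

For example, $k$ VLANs with the same demands form a $k$-balanced instance. In general, the demands of different VLANs may be unrelated.

For integers $k\ge1$ and $n-1\le m\le\binom n2$, let $\Gamma_F(n,m,k,\rho)$ be the supremum of $U^*/B_{LP}(F)$ over $k$-balanced instances with at most $n$ nodes, at most $m$ edges and capacities in $[1,\rho]$. Define

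$$\Psi=\min\Big\{\frac mk,\ \frac{\rho\sqrt{mn}}{k}+\sqrt{\frac{\rho m}{k}}\Big\}.$$

Let $\alpha=O(\log n\log\log n)$ be the low-stretch factor of Fact A below.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for each of the three formulations,*

$$c_1(\log n+\Psi)\ \le\ \Gamma_F(n,m,k,\rho)\ \le\ c_2\,\alpha\,(1+\Psi\log n).$$

The lower bounds use the instance $I_k(G,C)$, in which each of $k$ VLANs has demand $C_e/k$ between the ends of every edge $e$. This instance is $k$-balanced. It has $B=1$, since direct routing achieves 1 and every routing has total load at least $M$. A design $T_1,\dots,T_k$ gives edge $e$ the utilization $\sum_s\lambda_{T_s}(e)/(kC_e)$.

## 4. State of the art

For one tree and unit capacities, minimizing the congestion is the spanning tree congestion problem of Ostrovskii [3]. Chandran, Cheung and Issac [4] showed that congestion $O(\sqrt{mn})$ is always achievable, and gave matching examples. For $k=\rho=1$, their upper bound is sharper than ours by logarithmic factors. Atalig *et al.* [5] and Hershkowitz and Huang [6] recently gave sublinear approximations for that problem.

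For arbitrarily many trees, the duality of Räcke [7] and of Andersen and Feige [8] turns low-stretch trees into a convex combination of congestion $O(\alpha)$. Hajiaghayi [9] obtained congestion $O(\log n)$ with at most $m$ trees. He also gave dense graphs, with $\rho$ of order $m$, on which every combination of $k$ trees has congestion $\Omega(m/k)$. The upper bound $\tilde O(1+m/k)$ follows from a perturbation of the lengths used by Mądry [10]; we include it as Lemma 2.

To our knowledge, the range between these extremes had not been determined. Take $\rho=1$ and $m=\Theta(n^2)$. For $k=n$, the results above give the upper bound $\tilde O(n)$, whereas the true order is $\tilde\Theta(n^{1/2})$. For $k=n^{3/2}$, they leave the answer between $\Omega(\log n)$ and $\tilde O(n^{1/2})$, whereas the true order is $\tilde\Theta(n^{1/4})$.

We use three known results.

**Fact A (low-stretch trees).** There is a nondecreasing function $\alpha=\alpha(n)\ge L$ with the following property. Every connected multigraph on at most $n$ nodes, with positive lengths $\ell$ and weights $C$, has a spanning tree $T$, computable in polynomial time, with $\sum_eC_e\operatorname{dist}_T(e)\le\alpha\sum_eC_e\ell_e$. One may take $\alpha=O(\log n\log\log n)$ by Abraham and Neiman [11], representing weights by parallel edges. The recent preprint [9, inequality (2)] gives $\alpha=O(\log n)$.

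**Fact B (Alon, Karp, Peleg and West [12]).** With unit lengths and capacities, every spanning tree of the $\nu\times\nu$ grid has average stretch $\Omega(\log\nu)$.

**Fact C (Chen *et al.* [13]).** Consider a directed graph with $h$ sinks and nonnegative node supplies. Suppose that the supplies can be sent fractionally to the sinks so that every node carries at most $Q$, its own supply included. Then one can find in polynomial time a *confluent* flow, in which all flow leaving a node uses a single arc, that sends all supplies to the sinks and in which every node carries at most $(1+\ln h)Q$.

Confluent flows were applied to spanning tree congestion in [4], and again in [5, 6]. In particular, [6] uses a small node cut to separate the nodes that cannot send their degree to a root. These constructions give no guarantee on path lengths. Lemma 1 obtains one by applying region growing, in the form of Garg, Vazirani and Yannakakis [14], to the dual prices of a minimum cost flow. Lemma 3 combines multiplicative weights, as in [7, 10], with randomized rounding [15]. The networks of Section 6 adapt the chains of dense pieces and the centroid argument of [3, 4].

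## 5. Upper bound

We divide the construction of a design into three sub-problems.

### 5.1. Sub-problem 1: Growing a cluster

Fix lengths $\ell>0$ and numbers $Q,D>0$. Give each node the weight $q_v=C(\delta(v))>0$, so that $q(V)=2M$. A rooted tree in $G$ is *good* if:

- every node is within tree distance $D$ of the root;
- every *branch*, that is, every component left by deleting the root, has weight at most $LQ$.

**Lemma 1.** *For every nonempty $R\subseteq V$, there is a good tree with node set $W\subseteq R$ such that the edges between $W$ and $R\setminus W$ have total capacity at most*

$$\frac{2\rho M}{Q}|W|+\frac LD\Big(\frac\Lambda n+\Lambda_W\Big).\tag{3}$$

*Here $\Lambda_W$ is the sum of $C_e\ell_e$ over the edges of $G[R]$ with at least one end in $W$.*

*Proof.* Choose $r\in R$. For $v\in R\setminus\{r\}$, let $\mathcal P_v$ be the set of paths from $v$ to $r$ in $G[R]$. In the following LP, each node sends its weight to $r$ or discards it at unit cost $D$:

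$$\min\ \sum_P\ell(P)f_P+D\sum_vg_v\tag{4a}$$

$$\sum_{P\in\mathcal P_v}f_P+g_v=q_v,\qquad v\in R\setminus\{r\}\tag{4b}$$

$$\sum_{P\ni u}f_P\le Q,\qquad u\in R\setminus\{r\}\tag{4c}$$

$$f,g\ge0.\tag{4d}$$

This LP is feasible and bounded. Take an optimal solution, and optimal dual prices $y_u\ge0$ for (4c). Put $y_r=\pi(r)=0$ and

$$\pi(v)=\min_{P\in\mathcal P_v}\Big(\ell(P)+\sum_{u\in P}y_u\Big),$$

with $\pi(v)=\infty$ if $\mathcal P_v=\emptyset$. For every edge $\{u,v\}$ of $G[R]$,

$$\pi(u)\le y_u+\ell_{uv}+\pi(v).\tag{5}$$

Call the arc $(u,v)$ *tight* if (5) is an equality between finite values. Complementary slackness gives three properties:

- (i) a path with $f_P>0$ attains the minimum defining $\pi$, so all its arcs are tight;
- (ii) if $\pi(v)<D$, then $g_v=0$;
- (iii) if $y_u>0$, then $u$ carries exactly $Q$.

For $0\le t<D$, define

$$W_t=\{v\in R:\pi(v)\le t\},\qquad X_t=\{u\in R:\pi(u)-y_u\le t<\pi(u)\}.$$

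We first bound the edges between $W_t$ and $X_t$. By (i), every node that follows $u\in X_t$ on a path with positive flow has $\pi$-value at most $\pi(u)-y_u\le t$. Such a path therefore meets $X_t$ at most once. Every node of $X_t$ has a positive price, so (iii) gives $Q|X_t|\le2M$. As $G$ is simple, these edges have capacity at most $\rho|W_t||X_t|\le2\rho M|W_t|/Q$.

Next, let $\pi_e$ be the smaller $\pi$-value of the ends of an edge $e$ of $G[R]$. If $e$ joins $v\in W_t$ to $u\in R\setminus(W_t\cup X_t)$, then (5) gives

$$\pi_e\le t<\pi(u)-y_u\le\pi_e+\ell_e .$$

The capacity of these edges is thus at most the right derivative $\varphi'(t)$ of the continuous, piecewise linear function

$$\varphi(t)=\frac\Lambda n+\sum_{e\in E(G[R])}C_e\min\{\ell_e,\max\{0,t-\pi_e\}\}.$$

We have $\varphi(0)=\Lambda/n$ and $\varphi(D)\le(n+1)\Lambda/n$, so $\int_0^D\varphi'/\varphi\le\ln(n+1)\le L$. Hence some $t\in[0,D)$ satisfies $\varphi'(t)\le(L/D)\varphi(t)$. Set $W=W_t$. Since $\varphi(t)\le\Lambda/n+\Lambda_W$, the bound (3) holds.

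It remains to find the tree, which is trivial if $W=\{r\}$. By (i) and (ii), every node of $W\setminus\{r\}$ sends all its weight to $r$ along tight arcs. These paths stay in $W$, because $\pi$ strictly decreases along tight arcs.

Take the directed graph of tight arcs inside $W$. Delete $r$, and redirect each arc $(u,r)$ to a new sink $r_u$. There are fewer than $n$ sinks. The flow just described loads every node by at most $Q$, including $r_u$, whose flow comes from $u$. Apply Fact C, and then identify the sinks with $r$.

Each node of $W\setminus\{r\}$ now has exactly one outgoing arc, and this arc is tight. These arcs form a tree rooted at $r$, in which the path from $v$ has length at most $\pi(v)<D$. The weight of a branch is the flow into its sink, which is at most $LQ$. □

### 5.2. Sub-problem 2: Designing a spanning tree

We can now prove the trade-off between congestion and average stretch.

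**Theorem 2.** *Let $K\ge\sqrt{\rho nML}$. For all lengths $\ell>0$, there is a spanning tree $T$ with $\lambda_T(e)\le5K$ for every edge $e$, and with average stretch at most $(2M/K+18\alpha)L$.*

*Proof.* Set $Q=K/L$ and $D=L\Lambda/K$. Starting with $R=V$, apply Lemma 1, remove $W$ from $R$, and repeat until $R$ is empty. This partitions $V$ into at most $n$ clusters, each spanned by a good tree.

Let $E_0$ be the set of edges between different clusters. No edge contributes to more than one $\Lambda_W$, so summing (3) gives

$$C(E_0)\le\frac{2\rho MLn}{K}+\frac{2L\Lambda}{D}\le4K.\tag{6}$$

Contract the clusters, and give each $e\in E_0$ the length $\ell'_e=\ell_e+2D$. Then

$$\sum_{e\in E_0}C_e\ell'_e\le\Lambda+8KD\le9L\Lambda .$$

Let $T'$ be the tree given by Fact A in the contracted multigraph, and let $T$ be the union of $T'$ and the cluster trees.

For $e\in T'$, the cut $\delta_T(e)$ is contained in $E_0$. For $e$ in a cluster tree, every edge of $\delta_T(e)\setminus E_0$ lies inside that cluster and has an end below $e$ in the cluster tree. The nodes below $e$ belong to one branch, so these edges have capacity at most $LQ=K$. By (6), $\lambda_T(e)\le5K$ in both cases.

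An edge inside a cluster has $\operatorname{dist}_T(e)\le2D$. Together, such edges contribute at most $2DM=(2M/K)L\Lambda$ to the right-hand side of (1).

The tree path of an edge of $E_0$ uses $j\ge1$ edges of $T'$ and meets $j+1$ clusters. It spends length at most $2D(j+1)\le4Dj$ inside clusters. Its total length is thus at most twice the $\ell'$-length of the corresponding path in $T'$. Hence $E_0$ contributes at most $18\alpha L\Lambda$. □

When $\rho$ or $k$ is very large, we use a simpler construction instead.

**Lemma 2.** *For all lengths $\ell>0$, there is a spanning tree with congestion at most $2\alpha m$ and average stretch at most $2\alpha$.*

*Proof.* Apply Fact A with $\ell'_e=\ell_e+\Lambda/(mC_e)$. By (1), $\sum_e\ell'_e\lambda_T(e)\le2\alpha\Lambda$. The two claims follow from $\ell'_e\ge\Lambda/(mC_e)$ and $\ell'_e\ge\ell_e$, respectively. □

### 5.3. Sub-problem 3: Assigning trees to the VLANs

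**Lemma 3.** *Suppose that, for all lengths $\ell>0$, some spanning tree has congestion at most $\kappa$ and average stretch at most $\sigma$, where $\sigma\ge1$. Then every $k$-balanced instance on $(G,C)$ satisfies*

$$U^*\le\Big(3\sigma+\frac{\kappa\log_2(2m)}k\Big)B.$$

*Proof.* We first build a list of $J=\lceil2\kappa\log_2(2m)\rceil$ trees. Start with $\omega_e=1$ for every edge. At step $i$, take the tree $T_i$ given by the hypothesis for $\ell_e=\omega_e/C_e$, and multiply each $\omega_e$ by $1+\lambda_{T_i}(e)/(\kappa C_e)$.

By the stretch bound, each step multiplies $\omega(E)$ by at most $1+\sigma/\kappa$. Since $2^x\le1+x$ on $[0,1]$, every edge $e$ satisfies

$$2^{\sum_i\lambda_{T_i}(e)/(\kappa C_e)}\le m\exp(J\sigma/\kappa).$$

A uniformly random tree $T$ from the list therefore has

$$\frac{\mathbb E\,\lambda_T(e)}{C_e}\le\frac{\sigma}{\ln2}+\frac12\le2\sigma .\tag{7}$$

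Let each VLAN draw a tree from the list independently, and let $Y_e^s$ be the utilization that VLAN $s$ causes on $e$. If $s$ draws $T$, then $C_eY^s_e$ is its demand across the cut $\delta_T(e)$. This is at most $h(\delta_T(e))$, where $h$ is the vector of edge loads of any fractional routing of $s$.

We use this observation twice. An optimal routing of $s$ alone has $h\le(B/k)C$, so

$$0\le Y_e^s\le\tau:=\kappa B/k .$$

An optimal joint routing has load vectors $h^s$ with $\sum_sh^s\le BC$. All VLANs draw from the same distribution, so (7) gives $\sum_s\mathbb E\,Y^s_e\le2\sigma B$.

Put $Y_e=\sum_sY_e^s$. By independence,

$$\mathbb E\,2^{Y_e/\tau}\le\prod_s\big(1+\mathbb E\,Y_e^s/\tau\big)\le\exp(2\sigma B/\tau)\le2^{3\sigma B/\tau}.$$

By Markov's inequality, $Y_e$ exceeds $3\sigma B+\tau\log_2(2m)$ with probability at most $1/(2m)$. With probability at least $1/2$, this happens for no edge. □

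### 5.4. Complete bound

**Theorem 3.** *Every $k$-balanced instance satisfies $U^*=O(\alpha(1+\Psi L))\,B$.*

*Proof.* If $\Psi=m/k$, combine Lemmas 2 and 3.

Otherwise, $\Psi=\rho\sqrt{mn}/k+\sqrt{\rho m/k}<m/k$. This implies $m/k>\rho$, and hence $\Psi\ge1$. Apply Theorem 2 with

$$K=\max\{\rho\sqrt{mnL},\ \sqrt{\rho mk}\},$$

which is allowed because $M\le\rho m$. As $C_e\ge1$, Lemma 3 applies with

$$\kappa=5K\le5k\sqrt L\,\Psi,\qquad\sigma=(2M/K+18\alpha)L\le(2\Psi+18\alpha)L .$$

It gives $U^*/B=O(\alpha L+L^{3/2}\Psi)=O(\alpha L\Psi)$. □

The proof yields a randomized polynomial-time algorithm. Indeed, (4) is a minimum cost flow problem, $K$ may be rounded up to an integer, and $\kappa=O(\alpha m)$ in both cases. The list of trees depends only on the network and on $k$, so it can be computed before the demands are known.

## 6. Lower bound

In this section, we show that the term $\Psi$ is unavoidable, even for the bound $B_{conv}$.

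Let $N$ be odd, and let $a,b,p$ be positive integers with $b,p\le a\le N$. Take disjoint classes $V_1,\dots,V_9$ of sizes

$$a,\ N,\ b,\ N,\ p,\ N,\ b,\ N,\ a .$$

For $1\le i\le8$, *block $i$* consists of all edges between $V_i$ and $V_{i+1}$. The edges of blocks 4 and 5 are called *light* and have capacity 1. All others are called *heavy* and have capacity $\rho$. We keep this distinction when $\rho=1$.

The network has at most $9N$ nodes and $8aN$ edges. Let $M_i$ be the total capacity of block $i$, with $M_0=M_9=0$.

**Lemma 4.** *On this network, $I_k(G,C)$ has $B_{conv}\le7$.*

*Proof.* Let each class *prefer* one adjacent block of largest total capacity. Choose nodes $r_i\in V_i$ uniformly and independently. Form a tree from the path $r_1,\dots,r_9$ by joining every other node to the chosen node across its preferred block.

Consider $e=\{u,v\}$, with $u\in V_i$ and $v\in V_{i+1}$. It belongs to the path with probability $1/(|V_i||V_{i+1}|)=C_e/M_i$. In that case, its cut meets only blocks $i-1$, $i$ and $i+1$. It meets block $i-1$ only if $V_i$ prefers block $i$, and then $M_{i-1}\le M_i$. The same reasoning applies to block $i+1$. The cut has capacity at most $3M_i$, so this case contributes at most $3C_e$ to $\mathbb E\,\lambda_T(e)$.

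The edge $e$ attaches $u$ to the path with probability at most $1/|V_{i+1}|$, and only if $V_i$ prefers block $i$. Its cut then has capacity $(M_{i-1}+M_i)/|V_i|\le2M_i/|V_i|$. This contributes at most $2C_e$, and so does the symmetric case for $v$.

Thus $\mathbb E\,\lambda_T(e)\le7C_e$. Let every VLAN use this distribution. □

**Lemma 5.** *On this network, every convex combination of at most $k$ spanning trees has congestion at least*

$$\frac14\min\Big\{\frac{N\min\{\rho b,p\}}k,\ \max\Big\{\frac{\rho aN}{bk},\frac{\rho a}p\Big\}\Big\}.\tag{8}$$

*Proof.* A spanning tree is of *type 1* if deleting one of its light edges separates a majority of $V_2$ from a majority of $V_8$. Otherwise, it is of *type 2*.

Let $T$ be of type 1, with such an edge $e$. Let $\theta_i$ be the fraction of $V_i$ on the side containing the majority of $V_2$. For some $2\le i\le7$, we have $\theta_i\ge\frac12\ge\theta_{i+1}$. The fraction of block $i$ that lies in $\delta_T(e)$ is

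$$\theta_i(1-\theta_{i+1})+\theta_{i+1}(1-\theta_i)=\tfrac12-2(\theta_i-\tfrac12)(\theta_{i+1}-\tfrac12)\ge\tfrac12 .$$

Therefore the light edge $e$ satisfies

$$\lambda_T(e)\ge\tfrac12N\min\{\rho b,p\}.\tag{9}$$

Now let $T$ be of type 2. As $N$ is odd, each light edge of $T$ has a side containing majorities of both $V_2$ and $V_8$. Orient the edge towards that side, and contract the heavy edges of $T$. The resulting oriented tree has a node with no outgoing arc. Let $H\subseteq V$ be the corresponding set.

The set $H$ is connected by heavy edges, so it cannot meet both $V_1\cup V_2\cup V_3$ and $V_7\cup V_8\cup V_9$. By symmetry, assume that it avoids the former.

Each component $W$ of $T-H$ is attached to $H$ by a light edge $e_W$ oriented towards $H$. So $W$ contains less than half of $V_2$. Every node of $V_1$, whether in $W$ or not, then has at least $|W\cap V_2|$ edges in $\delta(W)$. This gives $\lambda_T(e_W)\ge\rho a|W\cap V_2|$.

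If $W$ meets $V_2$, it also meets $V_3$, since every path from $V_2$ to $H$ passes through $V_3$. At most $b$ components therefore meet $V_2$, and together they cover it. Consequently,

$$\text{some set of at most $b$ light edges has }\ \textstyle\sum_e\lambda_T(e)\ge\rho aN.\tag{10}$$

In a convex combination of at most $k$ trees, one type has total coefficient at least $1/2$, and some tree of that type has coefficient at least $1/(2k)$.

If this is type 1, then (9) gives congestion at least $N\min\{\rho b,p\}/(4k)$. If it is type 2, then (10), applied to that single tree, gives congestion at least $\rho aN/(2bk)$. Moreover, the trees of type 2 together put load at least $\rho aN/2$ on the $2pN$ light edges, so the congestion is also at least $\rho a/(4p)$. □

**Theorem 4.** *For all $n,m,k,\rho$ as in Section 3, there is a network with at most $n$ nodes, at most $m$ edges and capacities in $[1,\rho]$, on which every convex combination of at most $k$ spanning trees has congestion $\Omega(\Psi)$, while $I_k(G,C)$ has $B_{conv}\le7$.*

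*Proof.* For $n<9$, $\Psi$ is bounded and a single edge suffices. Otherwise, let $N$ be the largest odd integer not exceeding $n/9$, and let $a=\min\{N,\lfloor m/(8N)\rfloor\}$. Since $n-1\le m\le\binom n2$, we have $a\ge1$, $N=\Theta(n)$ and $aN=\Theta(m)$. The size limits hold for all $b,p\le a$, and Lemma 4 applies. We consider two choices of $b$ and $p$.

First, take $b=\lceil\sqrt a\,\rceil\le2\sqrt a$ and $p=a$. Then (8) is at least

$$\frac18\min\Big\{\frac{aN}k,\frac{\rho N\sqrt a}k\Big\}=\Omega\Big(\min\Big\{\frac mk,\frac{\rho\sqrt{mn}}k\Big\}\Big).\tag{11}$$

Second, let $\xi=\sqrt{\rho ak/N}$. If $\xi\ge1$, take $b=a$ and $p=\min\{a,\lfloor\xi\rfloor\}$. Then $p\le\rho b$ and $Np/k\le\rho a/p$, so (8) is at least $Np/(4k)$. This is at least

$$\frac18\min\Big\{\frac{aN}k,\frac{N\xi}k\Big\}=\Omega\Big(\min\Big\{\frac mk,\sqrt{\frac{\rho m}k}\Big\}\Big).\tag{12}$$

If $\xi<1$, the first choice already achieves (12), because (11) is at least $N/(8k)$.

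The two minima on the right of (11) and (12) sum to at least $\Psi$. One of the two choices therefore gives $\Omega(\Psi)$. □

## 7. The LP relaxations on grids

If the network is fixed and $k$ grows, the bound $B_{conv}$ becomes exact, by a standard argument. A basic optimal solution of its LP splits at most $m$ VLANs among several trees. Giving one of these VLANs an arbitrary tree adds at most $MB/k$ to any utilization. Hence $U^*\le(1+\rho m^2/k)B_{conv}$.

The three formulations behave differently. By [1, Theorems 2 and 3], the RDMFF+ gives the largest of their bounds, so it suffices to consider that one. For each VLAN, its LP relaxation has variables $w_e$, $z^u_{ij}$ and $x^{uv}_{ij}$ in $[0,1]$. The vector $z^u$ vanishes on arcs entering $u$. The vector $x^{uv}$ is a unit flow from $u$ to $v$ that uses no arc entering $u$ or leaving $v$. The remaining constraints within a VLAN are

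$$\sum_{i:\{i,j\}\in E}z^u_{ij}=1,\qquad j\ne u\tag{13a}$$

$$z^u_{ij}+z^u_{ji}=w_e,\qquad e=\{i,j\}\in E\tag{13b}$$

$$x^{uv}_{ij}\le z^u_{ij},\qquad x^{uv}_{ij}\le z^v_{ji}.\tag{13c}$$

The objective is the maximum utilization when the demands follow the flows $x$.

**Theorem 5.** *Let $G$ be the $\nu\times\nu$ grid with unit capacities, $\nu\ge2$. For every $k$, the instance $I_k(G,C)$ has $B_{LP}(\mathrm{RDMFF+})\le2$ and $B_{conv}=\Omega(\log\nu)$.*

*Proof.* By Fact B and (1), the mean of $\lambda_T(e)$ over all edges is $\Omega(\log\nu)$ for every tree $T$. The same holds for convex combinations, which proves the second claim.

For the first claim, consider four spanning trees. Two consist of all rows, together with the first or the last column. The other two consist of all columns, together with the first or the last row. In every VLAN, let $(w,z,x)$ be the average of the four corresponding integer solutions. This point is feasible, and it has the following properties:

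- if $e$ lies in $j_e\in\{1,2\}$ unit squares, then $w_e=1-j_e/4$;
- if $e=\{u,v\}$, then $z^u_{uv}=z^v_{vu}=w_e$;
- if an edge lies in a row or column that does not contain $u$, then $z^u\ge1/4$ on both of its arcs.

The last property holds because two of the trees, rooted at $u$, enter that row or column from opposite ends and traverse all of it.

Keep $w$ and $z$, but replace $x^{uv}$ for every edge $e=\{u,v\}$. Send $w_e$ directly from $u$ to $v$. For each unit square containing $e$, send $1/4$ along its other three sides $u,u',v',v$. These paths are edge-disjoint and carry one unit in total.

The direct arc satisfies (13c) by the second property. On a detour, $z^u_{uu'}\ge1/2$, and the other two edges lie in rows or columns that avoid $u$. This gives the first inequality of (13c). The second follows by exchanging $u$ and $v$.

Summed over the VLANs, each edge $e$ carries $1-j_e/4$ of its own demand, and $3/4$ for each square containing it. Its utilization is $1+j_e/2\le2$. □

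*Proof of Theorem 1.* The upper bound follows from Theorem 3 and (2), since $\alpha$ and $\Psi$ are nondecreasing in $n$ and $m$. Theorem 4 and (2) give $\Gamma_F=\Omega(\Psi)$.

For $n\ge8$, the grid with $\nu=\lfloor\sqrt{n/2}\rfloor$ has at most $n$ nodes and at most $n-1\le m$ edges. Theorem 5 then gives $\Gamma_F=\Omega(\log n)$. For $n<8$, it suffices that $\Gamma_F\ge1$. □

The same arguments give a statement that does not involve the formulations.

**Corollary 1.** *Every simple connected graph with at most $n$ nodes, at most $m$ edges and capacities in $[1,\rho]$ has a convex combination of at most $k$ spanning trees with congestion $O(\alpha(1+\Psi\log n))$. For $n-1\le m\le\binom n2$, there is such a graph on which every such combination has congestion $\Omega(\log n+\Psi)$.*

*Proof.* Apply Theorem 3 to $I_k(G,C)$, for which $B=1$, and average the $k$ trees. For the lower bound, take the worse of the network of Theorem 4 and the grid. □

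## 8. Summary and conclusions

We determined the worst-case integrality gap of the three formulations of [1] on $k$-balanced instances over simple graphs. The result covers every size, density, capacity ratio and value of $k$, and is tight within a factor $O(\alpha\log n)$. With the value of $\alpha$ from [9], this factor is $O(\log^2n)$, and the gap is $\Theta(\log n)$ once $k\ge m\log n$.

The two terms of the lower bound have different consequences for exact methods. The logarithmic term comes from the description of a single VLAN: for a fixed network and growing $k$, it disappears if that description is replaced by its convex hull. The term $\Psi$ persists for the convex hull. It therefore cannot be removed by inequalities valid for all tree routings of one VLAN, or by column generation over unrestricted spanning trees. Any stronger relaxation must take the utilization constraints into account when it excludes fractional designs.

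These are worst-case statements, and they do not predict the gaps of the small random instances in [1]. The typical gap on such networks remains open, as do the exact logarithmic factors in Theorem 1.
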